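\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Asymptotic KKT Conditions for Continuous-Time Nonlinear Programming with and without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with sequential necessary optimality conditions for nonconvex continuous-time programming problems, in the absence of constraint qualifications. By a theorem of do Monte, Moreira and de Oliveira, a local optimal solution is the almost everywhere limit of points at which the gradient of the Lagrangian tends to zero weakly in $L^1$. Under the same assumptions, we obtain uniform convergence of the points, norm convergence of the gradient, and stronger sign and complementarity conditions. We also let the data depend on an integral of the unknown, called the memory, and determine the Lebesgue norms in which the gradient can be driven to zero. Without memory and with bounded data, these are the $L^q$ norms with $q<\infty$. For a memory of finite rank, only the $L^1$ norm remains. For an arbitrary memory, the primitive of the gradient can be driven to zero uniformly, but a Volterra problem is constructed in which the $L^1$ norm of the gradient must then tend to infinity.

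\textbf{Keywords:} Continuous-time programming, Sequential optimality conditions, KKT, Isoperimetric constraints, Volterra constraints.
\end{abstract}

\section{Introduction}

Continuous-time programming goes back to the bottleneck processes of Bellman \cite{Bellman}. In those models, the resources available at a given instant depend on what has been produced before, so that the constraints involve both the current value of the unknown and an integral of its past. Nonlinear versions were studied by Farr and Hanson \cite{FarrHanson} and Reiland \cite{Reiland}, among others. Part of the recent literature, such as do Monte and de Oliveira \cite{MonteOliveira}, concentrates on purely pointwise constraints. In either setting, the Karush-Kuhn-Tucker (KKT) conditions may fail at an optimal solution unless a constraint qualification holds.

Sequential optimality conditions avoid such a requirement, since they only ask that the KKT system be satisfied in the limit along a sequence. In finite dimensions, the approximate KKT (AKKT) condition was studied by Andreani, Haeser and Mart\'inez \cite{AHM}. It has been strengthened by complementarity conditions \cite{AMS}, by conditions on the signs of the multipliers \cite{AFSS}, and by second-order information \cite{AHRS,FHS}.

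In infinite dimensions, almost feasible points may have a much lower cost than all nearby feasible points, and the usual penalty argument then breaks down. B\"orgens et al. \cite{BKMW} exclude this gap by means of reflexivity and weak semicontinuity assumptions. Kruger and Mehlitz \cite{KM} exclude it by a relative lower semicontinuity assumption, and then apply Ekeland's principle. The asymptotic weak maximum principle of Moreira and de Oliveira \cite{MO24}, as restated in \cite[Thm.~2.4]{MO26}, assumes that the integral operator is completely continuous and that the penalty term is weakly lower semicontinuous. In a different direction, the fuzzy multiplier rule of Borwein, Treiman and Zhu \cite{BTZ} makes the gradient small only on finitely many prescribed directions.

For continuous-time problems with pointwise constraints, the closest result is that of do Monte, Moreira and de Oliveira \cite[Thm.~3.3]{DMO}. It states that a local optimal solution is the almost everywhere limit of a sequence along which the gradient of the Lagrangian converges to zero weakly in $L^1$. The same authors use it in \cite{MDO}, with the sequence confined to a ball of $L^\infty$, to derive a constraint qualification. Weak convergence, however, permits cancellation in time: the gradient may have length at least one at every instant and for every term of the sequence.

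Our first aim is to strengthen that theorem without adding assumptions. We show that the points can be made to converge uniformly, and the gradient in norm and almost everywhere. The multipliers are bounded functions, they have the signs of the constraint violations, and their products with the constraints tend to zero in $L^1$. For twice continuously differentiable data, a second-order condition holds as well.

Our second aim is to cover problems with integral terms, which cannot be analyzed one instant at a time. We prove that convergence in the $L^1$ norm persists when the data depend on finitely many integrals of the unknown, with no convexity or weak continuity assumption. It also persists for linear integral operators when the problem is convex in the current value of the unknown. For general nonlinear integral operators, we prove that the primitive of the gradient can be made to converge to zero uniformly. None of these conclusions can be improved within the scale of Lebesgue spaces. In particular, the conclusion of \cite{DMO,MDO}, with a bounded sequence, is false for problems of Volterra type.

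The basic tools are known. The quadratic penalty with a quartic regularization comes from the finite-dimensional theory \cite{AMS,AHRS}, and the passage from the absence of a gap to approximate stationarity follows the idea of \cite{KM}. What is added here is the choice of the space of variations, the removal of the gap by the Aumann--Artstein form of Fatou's lemma, and the counterexamples.

The remaining sections are arranged in this way. Section \ref{prelim} introduces the problem, the assumptions and the quoted results. Section \ref{main} contains the main theorem and its converse for convex problems. The Volterra counterexample is built in Section \ref{volterra}. Section \ref{examples} gives the other examples on sharpness, and Section \ref{concl} closes the paper.

\section{Preliminaries} \label{prelim}

We work with the following continuous-time programming problem with memory:
\begin{equation}
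\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T \phi(x(t),y_x(t),t)\,dt\\
\text{subject to} & h(x(t),y_x(t),t)=0 ~\text{a.e.}~ t\in[0,T],\\
& g(x(t),y_x(t),t)\le 0 ~\text{a.e.}~ t\in[0,T],\\
& x\in L^\infty([0,T];\R^n),
\end{array}
\tag{CTPM}
\end{equation}
where
$$
y_x(t)=\int_0^T f(x(s),t,s)\,ds .
$$
Here $(\phi,h,g):\R^n\times\R^l\times[0,T]\to\R\times\R^p\times\R^m$ and $f:\R^n\times[0,T]^2\to\R^l$. When $f=0$ and the variable $y$ is absent, we recover the problem of \cite{DMO}, which is denoted by (CTP). Isoperimetric constraints are obtained when $f$ does not depend on $t$, and Volterra constraints when $f=0$ for $s>t$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_q$ for the norm of $L^q$, and $\one_E$ for the indicator function of $E$. The positive part $a^+$ of a vector is taken componentwise. The set $\Omega$ consists of those $x\in L^\infty$ for which the integrals above are defined and the constraints hold.

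\begin{definition}
A point $\bar x\in\Omega$ is a global optimal solution if it minimizes $P$ over $\Omega$. It is a local optimal solution if it minimizes $P$ over the intersection of $\Omega$ with some ball of $L^\infty$ centered at $\bar x$.
\end{definition}

\begin{definition}
The Lagrangian is
$$
L(x,y,u,v,t)=\phi(x,y,t)+u\cdot h(x,y,t)+v\cdot g(x,y,t).
$$
The residual of $(x,u,v)\in L^\infty([0,T];\R^n\times\R^p\times\R^m)$ is the function
$$
R(x,u,v)(t)=\nabla_xL[t]+\int_0^T\nabla_xf(x(t),s,t)^\top\nabla_yL[s]\,ds,
$$
where $[t]$ stands for $(x(t),y_x(t),u(t),v(t),t)$. For (CTP), it is simply $\nabla_xL[t]$.
\end{definition}

Our standing assumptions at $\bar x\in\Omega$ are that, for some $r>0$ and some integrable $c:[0,T]\to[1,\infty)$:
\begin{itemize}
\item[(H1)] $\Phi=(\phi,h,g)$ is measurable in $t$ and, for a.e.\ $t$, continuously differentiable in $(x,y)$, with
$$
|\Phi(x,y,t)|+|\nabla_{x,y}\Phi(x,y,t)|\le c(t)\quad\text{if } |x-\bar x(t)|\le r,\ |y-y_{\bar x}(t)|\le r;
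$$
\item[(H2)] $f$ is measurable in $(t,s)$ and, for a.e.\ $(t,s)$, continuously differentiable in $x$, with
$$
|f(x,t,s)|+|\nabla_xf(x,t,s)|\le c(s)\quad\text{if } |x-\bar x(s)|\le r.
$$
\end{itemize}
For (CTP), they are equivalent to the assumptions of \cite{DMO}, which are written in terms of integrable Lipschitz constants.

We fix $r_0>0$ with $r_0(1+\|c\|_1)<r$ and put $\B=\{x:\|x-\bar x\|_\infty\le r_0\}$. If $\bar x$ is a local optimal solution, $r_0$ is taken so small that $\bar x$ minimizes $P$ over $\Omega\cap\B$. By (H2),
\begin{equation}\label{ylip}
\|y_x-y_z\|_\infty\le\int_0^Tc(s)|x(s)-z(s)|\,ds\quad\forall\,x,z\in\B,
\end{equation}
so the bounds in (H1) apply along every $x\in\B$. Infeasibility is measured by
$$
\theta(x,y,t)=\frac{|h(x,y,t)|^2+|g(x,y,t)^+|^2}{2c(t)},\qquad
\Theta(x)=\int_0^T\theta(x(t),y_x(t),t)\,dt .
$$
The function $\theta$ is continuously differentiable in $(x,y)$. Both $\theta$ and $|\nabla_{x,y}\theta|$ are at most $c(t)$ in the region described in (H1).

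\begin{remark}
The facts below follow from \eqref{ylip}, dominated convergence and Fubini's theorem.
\begin{itemize}
\item[(A1)] $P$ and $\Theta$ are bounded on $\B$ and continuous on $\B$ for the $L^1$ norm.
\item[(A2)] For fixed $u,v\in L^\infty$, the derivative of $x\mapsto\int_0^TL[t]\,dt$ at $x\in\B$ in the direction $\gamma\in L^\infty$ is $\int_0^TR(x,u,v)\cdot\gamma\,dt$. The derivative of $P+\rho\Theta$ is given by the same formula, with $u=\rho h/c$ and $v=\rho g^+/c$ evaluated along $(x,y_x)$. These multipliers are bounded by $\rho$.
\end{itemize}
\end{remark}

We end the section with the three results that will be quoted.
\begin{itemize}
\item[(T1)] (Ekeland \cite[Thm.~1.1]{Ekeland}.) Let $F$ be continuous and bounded below on a complete metric space, and let $F(\bar x)\le\inf F+\delta^2$ with $\delta>0$. Then there is $\hat x$ such that $F(\hat x)\le F(\bar x)$, $d(\hat x,\bar x)\le\delta$, and $F(x)\ge F(\hat x)-\delta\, d(x,\hat x)$ for all $x$.
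\item[(T2)] (Artstein \cite{Artstein}; see also Aumann \cite{Aumann}.) Let $w^k:[0,T]\to\R^N$ be a uniformly integrable sequence whose integrals converge. Then there is an integrable $w$ such that $w(t)$ is a cluster point of $\{w^k(t)\}$ for a.e.\ $t$, and $\int_0^Tw\,dt=\lim_k\int_0^Tw^k\,dt$.
\item[(T3)] (Rockafellar and Wets \cite[Thms.~14.36, 14.37]{RW}.) Suppose that a Carath\'eodory function is minimized, for each $t$, over a nonempty compact subset of $\R^n$ described by finitely many Carath\'eodory equations and inequalities. Then a minimizer can be chosen measurably in $t$.
\end{itemize}

\section{Asymptotic Karush-Kuhn-Tucker Conditions in Norm} \label{main}

In this section we define the strengthened conditions and prove that they are necessary for optimality. Given a sequence $\{(x^k,u^k,v^k)\}\subset L^\infty$, we write $R^k=R(x^k,u^k,v^k)$, and $h^k(t)$, $g^k(t)$ for the values of $h$, $g$ at $(x^k(t),y_{x^k}(t),t)$.

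In \cite{DMO}, a feasible point $\bar x$ of (CTP) is called a pw-AKKT solution if there is such a sequence with $v^k\ge0$, $R^k\rightharpoonup0$ in $L^1$, and
$$
x^k(t)\to\bar x(t),\qquad v_j^k(t)\,(-g_j^k(t))^+\to0\quad\text{a.e.}~t\in[0,T],\ j=1,\dots,m .
$$

\begin{definition}
Let (H1)--(H2) hold at $\bar x\in\Omega$. A sequence $\{(x^k,u^k,v^k)\}\subset L^\infty$ with $x^k\in\B$ is a penalty sequence at $\bar x$ if, for some positive numbers $\rho_k\to\infty$,
\begin{align}
&\|x^k-\bar x\|_\infty\to0,\label{p1}\\
&u^k(t)=\frac{\rho_k}{c(t)}h^k(t),\quad v^k(t)=\frac{\rho_k}{c(t)}g^k(t)^+\quad\text{a.e.}~t\in[0,T],\label{p2}\\
&\|\kappa^k\|_1\to0,\quad\text{where }\ \kappa^k=\sum_{i=1}^p|u_i^kh_i^k|+\sum_{j=1}^m|v_j^kg_j^k|.\label{p3}
\end{align}
\end{definition}

\begin{definition}
The point $\bar x$ is a norm-AKKT solution if there is a penalty sequence at $\bar x$ with $\|R^k\|_1\to0$.
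\end{definition}

By \eqref{p2}, $v^k\ge0$ and $v^k_j\,(-g^k_j)^+=0$. Hence every norm-AKKT solution of (CTP) is a pw-AKKT solution, also in the sense of \cite{MDO}, where $x^k$ must stay in the ball of radius $r$ about $\bar x$.

One part of the main theorem uses either of the following hypotheses.
\begin{itemize}
\item[(H3)] (Finite rank.) $f(x,t,s)=A(t)a(x,s)$, where $A$ is a measurable matrix function and $a$ is a vector-valued Carath\'eodory function with $|a(x,s)|\le c(s)$ for $|x-\bar x(s)|\le r$.
\item[(H4)] (Convexity in $x$.) $f(\cdot,t,s)$ and $h(\cdot,y,t)$ are affine, and $\phi(\cdot,y,t)$ and all $g_j(\cdot,y,t)$ are convex.
\end{itemize}
Hypothesis (H3) always holds for (CTP), and (H4) requires no convexity in $y$.

\begin{theorem}\label{thm:main}
Let $\bar x$ be a local optimal solution of (CTPM) at which (H1)--(H2) hold.
\begin{itemize}
\item[(a)] For every nonempty set $\Gamma$ that is bounded in $L^\infty([0,T];\R^n)$ and relatively compact in $L^1$, there is a penalty sequence at $\bar x$ such that
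$$
\sup_{\gamma\in\Gamma}\Big|\int_0^TR^k\cdot\gamma\,dt\Big|\to0 .
$$
In particular, there is one such that $\int_0^tR^k(s)\,ds\to0$ uniformly in $t\in[0,T]$.
\item[(b)] If (H3) or (H4) holds, then $\bar x$ is a norm-AKKT solution.
\item[(c)] For (CTP), there are a penalty sequence at $\bar x$, numbers $\varepsilon_k\to0$, and measurable sets $E_1\supset E_2\supset\cdots$ whose measures tend to zero, such that $(x^k,u^k,v^k)=(\bar x,0,0)$ on $E_k$ and
\begin{equation}\label{unif}
|R^k(t)|+\kappa^k(t)\le\varepsilon_k\quad\text{a.e.}~t\notin E_k .
\end{equation}
Consequently, $R^k\to0$ almost everywhere, and $\|R^k\|_q\to0$ for every $q\in[1,\infty)$ such that $\nabla_x\phi(\bar x(\cdot),\cdot)\in L^q$.

If the data are twice continuously differentiable in $x$, the same sequence satisfies, for a.e.\ $t\notin E_k$,
\begin{equation}\label{second}
d^\top\nabla^2_{xx}L(x^k(t),u^k(t),v^k(t),t)\,d\ge-\varepsilon_k|d|^2
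\end{equation}
for every $d\in\R^n$ such that $\nabla_xh_i\cdot d=0$ for all $i$, $\nabla_xg_j\cdot d=0$ if $g^k_j(t)>0$, and $\nabla_xg_j\cdot d\le0$ if $g_j^k(t)=0$. The gradients are taken at $(x^k(t),t)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first three steps prove (a) and (b) together, and the last two prove (c). We take $\rho_k=k$ throughout.

\medskip\noindent\textit{Choice of the space of variations.}
In case (b), let $K$ be the closed unit ball of $L^\infty$. In case (a), rescale $\Gamma$ so that it lies in that ball, and let $K$ be the closure in $L^1$ of the convex hull of $\Gamma\cup(-\Gamma)$. By Mazur's compactness theorem, this set is compact in $L^1$.

In both cases, $K$ is a convex, symmetric and closed subset of the unit ball of $L^\infty$. Equip $X=\bigcup_{\lambda>0}\lambda K$ with the norm $\|w\|_X=\inf\{\lambda>0:w\in\lambda K\}$. Its closed unit ball is $K$, and $\|w\|_\infty\le\|w\|_X$. The space $X$ is complete. Indeed, a Cauchy sequence $\{w^k\}$ has a limit $w$ in $L^\infty$, and the inclusions $w^k-w^j\in\varepsilon K$ give $w^k-w\in\varepsilon K$ as $j\to\infty$. Therefore $\B_K=\bar x+r_0K\subset\B$ is a complete metric space for the distance $\|x-z\|_X$. By (A1), $P$ and $\Theta$ are bounded and continuous on it.

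\medskip\noindent\textit{Absence of a gap.}
We claim that
\begin{equation}\label{nogap}
z^k\in\B_K,\quad\Theta(z^k)\to0\quad\Longrightarrow\quad\liminf_{k}P(z^k)\ge P(\bar x).
\end{equation}
After passing to a subsequence, $P(z^k)$ converges to the lower limit, which we call $\pi$. By the optimality of $\bar x$, it suffices to find $z\in\B$ with $\Theta(z)=0$ and $P(z)\le\pi$. Further subsequences are taken without relabeling.

In case (a), compactness gives $z^k\to z\in\B_K$ in $L^1$, and (A1) applies.

Suppose that (H3) holds. The functions
$$
w^k(t)=\big(z^k(t),\ a(z^k(t),t),\ \phi(z^k(t),y_{z^k}(t),t)\big)
$$
have a common integrable bound. We may assume that their integrals converge, and that $\theta(z^k(t),y_{z^k}(t),t)\to0$ a.e. Let $\alpha=\lim_k\int_0^Ta(z^k(t),t)\,dt$, so that $y_{z^k}(t)\to A(t)\alpha$ a.e. Let $w$ be given by (T2), and let $z$ be its first block. For a.e.\ $t$, some subsequence of $\{w^k(t)\}$, depending on $t$, converges to $w(t)$. By continuity, $z\in\B$ and, almost everywhere,
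$$
w(t)=\big(z(t),\ a(z(t),t),\ \phi(z(t),A(t)\alpha,t)\big),\qquad\theta(z(t),A(t)\alpha,t)=0 .
$$
The integral of the second block is $\alpha$, whence $y_z(t)=A(t)\alpha$. Thus $\Theta(z)=0$, and the integral of the third block gives $P(z)=\pi$.

Suppose that (H4) holds. We may assume that $z^k\to z\in\B$ weakly$^*$ in $L^\infty$, and hence weakly in $L^1$. Since $f$ is affine in $x$, with coefficients integrable in $s$, we have $y_{z^k}(t)\to y_z(t)$ a.e. This convergence is bounded, by \eqref{ylip}. Replacing $y_{z^k}$ by $y_z$ in the integrals $P(z^k)$ and $\Theta(z^k)$ therefore changes them by at most $\int_0^Tc\,|y_{z^k}-y_z|\,dt\to0$. With $y_z$ fixed, the functionals
$$
x\mapsto\int_0^T\phi(x(t),y_z(t),t)\,dt,\qquad x\mapsto\int_0^T\theta(x(t),y_z(t),t)\,dt
$$
are convex and continuous on the closed convex subset $\B$ of $L^1$, so they are weakly lower semicontinuous. Hence $P(z)\le\pi$ and $\Theta(z)=0$. This proves \eqref{nogap}.

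\medskip\noindent\textit{Use of the variational principle.}
Let $P_k=P+k\Theta$ and $\Delta_k=P(\bar x)-\inf_{\B_K}P_k\ge0$. Choose $z^k\in\B_K$ with
$$
P_k(z^k)\le\inf_{\B_K}P_k+1/k\le P(\bar x)+1/k .
$$
As $P$ is bounded, $\Theta(z^k)\to0$. Since $\Delta_k\le P(\bar x)-P(z^k)+1/k$, it follows from \eqref{nogap} that $\Delta_k\to0$.

Apply (T1) to $P_k$ on $\B_K$ with $\delta_k=(\Delta_k+1/k)^{1/2}$. We obtain $x^k\in\B_K$ such that $P_k(x^k)\le P(\bar x)$, $\|x^k-\bar x\|_X\le\delta_k$, and
\begin{equation}\label{eke}
P_k(x)\ge P_k(x^k)-\delta_k\|x-x^k\|_X\quad\forall\,x\in\B_K .
\end{equation}
In particular, \eqref{p1} holds. Define $u^k,v^k\in L^\infty$ by \eqref{p2}. Then
$$
\|\kappa^k\|_1=2k\Theta(x^k)\le2\big(P(\bar x)-P(x^k)\big)\to0,
$$
which is \eqref{p3}. For large $k$ we have $\delta_k<r_0$, so that $x^k\pm\tau\gamma\in\B_K$ for $\gamma\in K$ and small $\tau>0$. Inserting these points in \eqref{eke}, dividing by $\tau$ and using (A2), we get
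$$
\sup_{\gamma\in K}\Big|\int_0^TR^k\cdot\gamma\,dt\Big|\le\delta_k\to0 .
$$
In case (b), the left-hand side is $\|R^k\|_1$. In case (a), $K$ contains $\Gamma$. For the last assertion of (a), take $\Gamma=\{\one_{[0,t]}d:t\in[0,T],\ |d|=1\}$, which is a continuous image in $L^1$ of a compact set.

\medskip\noindent\textit{Pointwise minimization for (CTP).}
From now on the variable $y$ is absent. Let
$$
S(t)=\{x\in\R^n:|x-\bar x(t)|\le r_0,\ h(x,t)=0,\ g(x,t)\le0\}.
$$
By (T3), there is a measurable $\hat x$ such that $\hat x(t)$ minimizes $\phi(\cdot,t)$ over $S(t)$ for a.e.\ $t$. Then $\phi(\hat x(t),t)\le\phi(\bar x(t),t)$ a.e., while $P(\hat x)\ge P(\bar x)$ because $\hat x\in\Omega\cap\B$. Hence $\bar x(t)$ itself minimizes $\phi(\cdot,t)$ over $S(t)$ for a.e.\ $t$.

Again by (T3), let $z^k(t)$ be a measurable minimizer of
\begin{equation}\label{ptpen}
\phi(x,t)+k\theta(x,t)+|x-\bar x(t)|^4\quad\text{over }\ |x-\bar x(t)|\le r_0 .
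\end{equation}
Comparison with $\bar x(t)$ gives
\begin{equation}\label{compare}
\phi(z^k(t),t)+k\theta(z^k(t),t)+|z^k(t)-\bar x(t)|^4\le\phi(\bar x(t),t).
\end{equation}
Thus, for a.e.\ $t$, every cluster point $z$ of $\{z^k(t)\}$ lies in $S(t)$ and satisfies $\phi(z,t)+|z-\bar x(t)|^4\le\phi(\bar x(t),t)$. This forces $z=\bar x(t)$. So $z^k(t)\to\bar x(t)$, and \eqref{compare} then yields $k\theta(z^k(t),t)\to0$. In other words, the measurable functions
$$
\nu_k(t)=\sup_{j\ge k}\big(|z^j(t)-\bar x(t)|+j\theta(z^j(t),t)\big)
$$
decrease to zero almost everywhere.

\medskip\noindent\textit{Removal of the exceptional instants.}
Choose $k_1<k_2<\cdots$ such that $N_i=\{t:\nu_{k_i}(t)>r_0/(i+1)\}$ has measure at most $2^{-i}$. For $k_i\le k<k_{i+1}$, put $E_k=\bigcup_{j\ge i}N_j$ and $b_k=r_0/(i+1)$. For $k<k_1$, put $E_k=[0,T]$ and $b_k=r_0$. Let $\varepsilon_k=2b_k+12b_k^2+4b_k^3$.

Define $x^k=\bar x$ on $E_k$ and $x^k=z^k$ elsewhere, and define $u^k,v^k$ by \eqref{p2}. The multipliers vanish on $E_k$, because $\bar x$ is feasible. For a.e.\ $t\notin E_k$ we have $\nu_k(t)\le b_k<r_0$, so $z=x^k(t)$ is an interior minimizer in \eqref{ptpen}. Therefore
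$$
R^k(t)=-4|z-\bar x(t)|^2(z-\bar x(t)),\qquad\kappa^k(t)=2k\theta(z,t)\le2b_k .
$$
This proves \eqref{p1}, \eqref{p3} and \eqref{unif}. The convergence assertions follow because $\bigcap_kE_k$ is a null set and
$$
\|R^k\|_q\le T^{1/q}\varepsilon_k+\|\one_{E_k}\nabla_x\phi(\bar x(\cdot),\cdot)\|_q .
$$

Finally, let the data be twice continuously differentiable, let $d$ be as in the statement, and omit $t$ from the notation. As $\tau\downarrow0$, the increments from $z$ to $z+\tau d$ of all $h_i$, and of those $g_j$ with $g_j(z)>0$, are $O(\tau^2)$. For the other indices, $v_j^k=0$ and $g_j(z+\tau d)^+=O(\tau^2)$. Expanding the squares in $\theta$, we find
$$
k\big(\theta(z+\tau d)-\theta(z)\big)=u^k\cdot\big(h(z+\tau d)-h(z)\big)+v^k\cdot\big(g(z+\tau d)-g(z)\big)+O(\tau^4).
$$
By the minimality of $z$, the function $\Lambda(x)=L(x,u^k,v^k)+|x-\bar x|^4$ then satisfies $\Lambda(z+\tau d)-\Lambda(z)\ge-O(\tau^4)$. Since $\nabla\Lambda(z)=0$, we obtain $d^\top\nabla^2\Lambda(z)d\ge0$. The quartic term contributes at most $12b_k^2|d|^2$ to this form, and \eqref{second} follows.
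\end{proof}

\begin{remark}
The proof does not rely on \cite{DMO}. The argument given there concludes that the points $x^k$ are feasible, by using a formula for the subdifferential of a distance function that is valid only at points of the set. Feasibility cannot be achieved in general: for $\phi=x$ and $h=x^2$, the residual at the only feasible point equals $1$ for every multiplier. The statement of \cite[Thm.~3.3]{DMO} is nevertheless true, as a consequence of Theorem \ref{thm:main}.
\end{remark}

The next example shows that norm convergence discards points which weak convergence accepts, even when \eqref{p1}--\eqref{p3} are imposed.

\begin{example}
Consider
$$
\begin{array}{ll}
\text{minimize} & \displaystyle\int_0^1[x_1(t)-x_2(t)]\,dt\\
\text{subject to} & x_1(t)^3+x_2(t)^3=0~\text{a.e.}~t\in[0,1].
\end{array}
$$
The point $\bar x=0$ is not locally optimal, since the constant function $(-s,s)$ is feasible and has cost $-2s$. Divide $[0,1]$ into $2k$ equal intervals, and let $(x_1^k,x_2^k,u^k)$ take on them, alternately, the values
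$$
(-1/k,\ 0,\ -2k^2/3)\quad\text{and}\quad(0,\ 1/k,\ 2k^2/3).
$$
Then $u^k=(2k^5/3)h^k$ and $\kappa^k=2/(3k)$, so this is a penalty sequence (with $c$ constant). The residual alternates between $(-1,-1)$ and $(1,1)$. Hence $R^k\rightharpoonup0$ in $L^1$, and $\bar x$ is a pw-AKKT solution.

On the other hand, $\nabla_xL=(1+3ux_1^2,\,-1+3ux_2^2)$. Its first component is at least $1$ if $u\ge0$, and its second component is at most $-1$ if $u\le0$. Thus $\|R(x,u)\|_1\ge1$ for all $(x,u)$, and $\bar x$ is not a norm-AKKT solution.
\end{example}

For convex problems, the new condition characterizes optimality. The sufficiency argument is that of \cite[Thm.~3.5]{DMO}, whose additional assumptions on the sequence are now supplied by \eqref{p1} and \eqref{p2}.

\begin{theorem}
Let (H1)--(H2) hold at $\bar x\in\Omega$. Suppose that $f$ is affine in $x$, that $h$ is affine in $(x,y)$, and that $\phi$ and all $g_j$ are convex in $(x,y)$. Then $\bar x$ is a global optimal solution if and only if it is a norm-AKKT solution.
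\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:main}(b). Conversely, take a penalty sequence with $\|R^k\|_1\to0$. The functional
$$
\mathcal L_k(x)=\int_0^TL(x(t),y_x(t),u^k(t),v^k(t),t)\,dt
$$
is convex on $\B$, and $\mathcal L_k(x^k)\ge P(x^k)$ by \eqref{p2}. For $x\in\Omega\cap\B$, (A2) gives
$$
P(x)\ge\mathcal L_k(x)\ge\mathcal L_k(x^k)+\int_0^TR^k\cdot(x-x^k)\,dt\ge P(x^k)-2r_0\|R^k\|_1 .
$$
In the limit, $P(x)\ge P(\bar x)$. For an arbitrary $x\in\Omega$, the point $\bar x+\tau(x-\bar x)$ lies in $\Omega\cap\B$ for small $\tau>0$, and the convexity of $P$ gives the same inequality.
\end{proof}

\section{A Problem of Volterra Type} \label{volterra}

This section shows that part (b) of Theorem \ref{thm:main} fails if both (H3) and (H4) are omitted. The failure persists if only weak convergence of the residual is required and no sign or complementarity condition is imposed.

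\begin{theorem}\label{thm:volterra}
There is an instance of (CTPM) with $T=3$, $n=2$, a linear objective, a single inequality constraint, and a memory of the form $y_x(t)=\int_0^ta(x(s),s)\,ds$, which has the following properties.
\begin{itemize}
\item[(a)] The point $\bar x=0$ is a global optimal solution, and (H1)--(H2) hold for every $r>0$ with a constant $c$.
\item[(b)] Let $\{x^k\}$ be bounded in $L^\infty$ with $x^k\to0$ a.e., and let $v^k\in L^\infty$ be arbitrary. If $\int_0^1R^k\,dt\to0$, then $\|R^k\|_1\to\infty$.
\end{itemize}
In particular, for no such $x^k$ and $v^k$ does $R^k$ converge weakly to zero in $L^1$.
\end{theorem}

The construction starts from the classical chattering requirements $|\xi|=1$ and $\int_0^t\xi\,ds\equiv0$, which can be met approximately but not exactly. The main task is to express them by a positive functional whose gradient is never too small. This is done with a very flat function, in the spirit of Osgood's uniqueness criterion.

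\begin{proof}
We divide the argument into five steps. The letter $C$ denotes positive constants that may change from line to line, and the subscripts $\xi$, $\eta$, $\sigma$ denote partial derivatives.

\medskip\noindent\textit{Construction of an integrand.}
Let $w(\beta)=\beta\sin(1/\beta)$, with $w(0)=0$. This function is continuous and has infinite variation on every interval $(0,\beta_0]$. Consider the disjoint open sets
$$
U_\pm=\{\eta=(\alpha,\beta)\in\R^2:\pm(\alpha-w(\beta))>0\}.
$$
Choose $C^1$ functions $A_\pm:\R^2\to[0,1]$, with $|\nabla A_\pm|\le1$, that are positive exactly on $U_\pm$. To obtain them, write $U_\pm$ as a countable union of open discs and add the corresponding bump functions with small positive coefficients. Put
$$
\mu(\xi)=\frac{((1+\xi)^+)^2}{1+(1+\xi)^2},\qquad
\chi(d)=\exp\big(-\exp(d^{-2})\big)\ \ (d>0),\qquad\chi(0)=0,
$$
and define, for $(\xi,\eta)\in\R\times\R^2$,
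$$
D=A_+(\eta)\mu(\xi)+A_-(\eta)\mu(-\xi),\qquad b=(|\xi|-1)^+,\qquad W=\chi(D)+b^4 .
$$
Then $0\le D\le1$ and $|D_\eta|\le2$. The function $\chi(D)$ is of class $C^1$ and is bounded together with its gradient. Moreover,
\begin{equation}\label{zero}
W=0\quad\Longrightarrow\quad|\xi|\le1,\qquad\xi=-1\ \text{ if }\eta\in U_+,\qquad\xi=1\ \text{ if }\eta\in U_- .
\end{equation}

If $D_\xi>0$ then $\xi>-1$, and if $D_\xi<0$ then $\xi<1$. So the derivatives in $\xi$ of the two terms of $W$ never have opposite signs, and
$$
|W_\xi|=\chi'(D)|D_\xi|+4b^3 .
$$
From $\chi'(d)=2d^{-3}\exp(d^{-2})\chi(d)$ we see that $\chi$ is increasing and that, on $(0,1]$,
$$
\chi(d)\le\chi(d)\log\frac1{\chi(d)}\le d\,\chi'(d),\qquad\chi'(d)\le C\sqrt{\chi(d)} .
$$
Fix $M\ge2$. For $\xi>-1$ we have $\mu'(\xi)/\mu(\xi)=2/[(1+\xi)(1+(1+\xi)^2)]$. Since $A_+A_-=0$, it follows that $D\le C|D_\xi|$ for $|\xi|\le M$. Consequently, for $|\xi|\le M$ and $0<\delta\le1$,
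\begin{align}
&W\le C|W_\xi|,\qquad W\log(1/W)\le C|W_\xi|,\label{W1}\\
&|W_\eta|\le C\delta^{-1}|W_\xi|+C\sqrt{\chi(\delta)},\label{W2}
\end{align}
where $C$ depends only on $M$. For \eqref{W1}, we have also used $b^4\le Mb^3$, $b^4\log(1/b^4)\le4b^3$, and the subadditivity of $s\mapsto s\log(1/s)$, extended by zero at $s=0$. For \eqref{W2}, start from $|W_\eta|\le2\chi'(D)$ and distinguish the cases $D\ge\delta$ and $D<\delta$.

\medskip\noindent\textit{Positivity of the integral.}
For $\xi\in L^\infty([0,1];\R)$, let
$$
\eta(t)=(\alpha(t),\beta(t))=\int_0^t\big(\xi(s),\,1-\xi(s)^2\big)\,ds,\qquad
F(\xi)=\int_0^1W(\xi(t),\eta(t))\,dt .
$$
We claim that
\begin{equation}\label{pos}
F(\xi)>0\quad\forall\,\xi\in L^\infty([0,1];\R).
\end{equation}
Suppose that $F(\xi)=0$. By \eqref{zero}, $\beta$ is nondecreasing, and it is locally constant on the relatively open set $\{t:\alpha(t)\ne w(\beta(t))\}$.

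Assume first that $\beta(1)>0$. For $0<s\le\beta(1)$, let $t_s$ be the first instant at which $\beta=s$. As $\beta$ is not constant near $t_s$, we have $\alpha(t_s)=w(s)$. Since $t_s$ increases with $s$, the function $\alpha$ has infinite variation. This is impossible, because $\alpha$ is Lipschitz.

Hence $\beta\equiv0$, that is, $|\xi|=1$ a.e. Now \eqref{zero} gives $\alpha\dot\alpha=\alpha\xi\le0$ a.e., so $\alpha\equiv0$ and $\xi=0$ a.e. This contradiction proves \eqref{pos}.

\medskip\noindent\textit{A lower bound for the gradient.}
The derivative of $F$ at $\xi$ in the direction $\gamma$ is $\int_0^1\zeta\gamma\,dt$, where
$$
\zeta=W_\xi+\psi_1-2\xi\psi_2,\qquad\psi(t)=(\psi_1(t),\psi_2(t))=\int_t^1W_\eta\,ds .
$$
Here $W$ and its derivatives are evaluated along $(\xi,\eta)$. We shall prove that, with $C$ independent of $\xi$,
\begin{equation}\label{key}
\Big|4F(\xi)-\int_0^1\zeta\xi\,dt\Big|\le C\|\zeta\|_1 .
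\end{equation}

The functions $W_\eta$, $\psi$ and $\chi'(D)D_\xi$ have bounds independent of $\xi$. We can therefore fix $M\ge2$ so large that $|\zeta|\ge|\xi|^3$ wherever $|\xi|>M$. At such instants,
$$
4W-\xi\zeta=4\chi(D)-\xi\chi'(D)D_\xi-4b^3-\xi\psi_1+2\xi^2\psi_2,
$$
and hence
\begin{equation}\label{large}
|4W-\xi\zeta|+|W_\eta|\le C|\zeta| .
\end{equation}
On $E=\{t:|\xi(t)|\le M\}$ we have $|\xi\zeta|\le M|\zeta|$. Thus \eqref{key} will follow from
\begin{equation}\label{key2}
N:=\int_EW\,dt\le C\|\zeta\|_1 .
\end{equation}

By the definition of $\zeta$,
\begin{equation}\label{Wxi}
|W_\xi|\le|\zeta|+C|\psi|\quad\text{on }E .
\end{equation}
Using \eqref{W2} and \eqref{Wxi} on $E$, and \eqref{large} outside $E$, we get
$$
|\psi(t)|\le\frac C\delta\|\zeta\|_1+C\sqrt{\chi(\delta)}+\frac C\delta\int_t^1|\psi(s)|\,ds .
$$
Gronwall's inequality then gives, after enlarging $C$,
\begin{equation}\label{gron}
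\|\psi\|_\infty\le\exp(C/\delta)\Big(\|\zeta\|_1+\sqrt{\chi(\delta)}\Big)\quad\forall\,\delta\in(0,1].
\end{equation}

Suppose that \eqref{key2} is false. Then there is a sequence of functions $\xi$, whose index we suppress, along which $N>0$ and $\|\zeta\|_1=o(N)$. Since $N\le1+M^4$, we have $\|\zeta\|_1\to0$. Take the upper limit in \eqref{gron} and then let $\delta\downarrow0$. Because $\exp(C/\delta)\sqrt{\chi(\delta)}\to0$, we find $\|\psi\|_\infty\to0$. By \eqref{W1} and \eqref{Wxi}, also $N\to0$.

Put $\ell=\log(1/N)\to\infty$ and $\delta=(\log(2\ell))^{-1/2}$, so that $\chi(\delta)=N^2$. For all sufficiently late terms, \eqref{gron} yields
$$
\|\psi\|_\infty\le2N\exp\big(C\sqrt{\log(2\ell)}\big)=o(\ell N).
$$
Split $E$ into $E'=E\cap\{W\le\sqrt N\}$ and $E''=E\setminus E'$. On $E'$ we have $W\log(1/W)\ge\ell W/2$. By Chebyshev's inequality, $E''$ has measure at most $\sqrt N$. Therefore \eqref{W1} and \eqref{Wxi} give
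\begin{align*}
\int_{E'}W\,dt&\le\frac C\ell\big(\|\zeta\|_1+\|\psi\|_\infty\big)=o(N),\\
\int_{E''}W\,dt&\le C\big(\|\zeta\|_1+\sqrt N\,\|\psi\|_\infty\big)=o(N),
\end{align*}
where the last estimate uses $\ell\sqrt N\to0$. Adding the two lines, we obtain $N=o(N)$, which is absurd. This proves \eqref{key2} and \eqref{key}.

\medskip\noindent\textit{Definition of the problem.}
Let $I_1=[0,1)$, $I_2=[1,2)$ and $I_3=[2,3]$. Take $l=4$ and $f(x,t,s)=\one_{[0,t]}(s)\,a(x,s)$, where
$$
a(x,s)=\big(\one_{I_1}(s)x_1,\ \one_{I_2}(s)x_1,\ \one_{I_2}(s)x_1^2,\ \one_{I_2}(s)x_2\big).
$$
We write $y=(\sigma,y_2,y_3,y_4)$. For $t\in I_2$, define
$$
H(x_1,y,t)=\sigma^8\,W\Big(\frac{x_1}{\sigma^2},\ \Big(\frac{y_2}{\sigma^2},\ t-1-\frac{y_3}{\sigma^4}\Big)\Big)\quad\text{if }\sigma\ne0,
$$
and $H(x_1,y,t)=x_1^4$ if $\sigma=0$. Thus $H$ is the sum of the $C^1$ function $((|x_1|-\sigma^2)^+)^4$ and of the term $\sigma^8\chi(D)$, taken at the rescaled arguments and extended by zero at $\sigma=0$. On bounded sets, this last term is $O(\sigma^8)$ and its gradient is $O(|\sigma|^3)$, uniformly in $t$. So $H$ is nonnegative and continuously differentiable in $(x_1,y)$, and on bounded sets
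\begin{equation}\label{Hbounds}
|H|+|\nabla_{x_1,y}H|\le C,\qquad|H_\sigma|\le C|\sigma| .
\end{equation}
The objective and the constraint are
$$
\phi(x,y,t)=-\one_{I_1}(t)x_1,\qquad
g(x,y,t)=\begin{cases}0,&t\in I_1,\\ H(x_1,y,t)-x_2,&t\in I_2,\\ y_4,&t\in I_3.\end{cases}
$$
The point $\bar x=0$ is feasible, and (H1)--(H2) hold as stated in (a).

For $x\in L^\infty$ and $t\ge1$, the first component of $y_x(t)$ is the constant $\sigma=\int_0^1x_1\,ds$, and $P(x)=-\sigma$. Write $H[t]=H(x_1(t),y_x(t),t)$. We regard $G=\int_1^2H[t]\,dt$ as a function of $\sigma$ and of the restriction of $x_1$ to $I_2$, and denote by $\nabla G\in L^1(I_2)$ its gradient in the latter variable. If $\sigma\ne0$ and $\xi(t)=x_1(1+t)/\sigma^2$, then
$$
G=\sigma^8F(\xi),\qquad G_\sigma=2\sigma^7\Big(4F(\xi)-\int_0^1\zeta\xi\,dt\Big),\qquad\|\nabla G\|_1=\sigma^6\|\zeta\|_1 .
$$
If $\sigma=0$, then $G_\sigma=0$ by \eqref{Hbounds}. In view of \eqref{key}, in both cases
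\begin{equation}\label{Gsigma}
|G_\sigma|\le C|\sigma|\,\|\nabla G\|_1 .
\end{equation}

A feasible $x$ satisfies $G\le\int_1^2x_2\,dt\le0$. By \eqref{pos}, this forces $\sigma=0$. Hence $P=0$ on $\Omega$, and (a) is proved.

\medskip\noindent\textit{Estimate of the residual.}
Let $x$ range over a bounded subset of $L^\infty$, on which $C$ may now depend. Let $v\in L^\infty$, $\lambda=\int_2^3v\,dt$, and $R=(R_1,R_2)=R(x,v)$. The integral of the Lagrangian is
$$
-\sigma+\lambda G+\widetilde G+\int_1^2(\lambda-v)x_2\,dt,\qquad\text{where }\ \widetilde G=\int_1^2(v-\lambda)H[t]\,dt .
$$
By (A2), differentiation with $v$ fixed gives
\begin{align*}
&R_2=\lambda-v,\quad R_1=\lambda\nabla G+\nabla\widetilde G&&\text{on }I_2,\\
&R_1=-1+\lambda G_\sigma+\widetilde G_\sigma&&\text{on }I_1 .
\end{align*}
By \eqref{Hbounds}, a variation $\gamma$ of $x_1$ on $I_2$ changes $H[t]$ at a rate of at most $C\|\gamma\|_\infty$. The first identity and \eqref{Hbounds} therefore imply
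$$
\|\nabla\widetilde G\|_1\le C\|R\|_1,\qquad|\widetilde G_\sigma|\le C|\sigma|\,\|R\|_1 .
$$
The second identity then gives $|\lambda|\,\|\nabla G\|_1\le C\|R\|_1$. From the third identity and \eqref{Gsigma}, we conclude that
$$
\Big|1+\int_0^1R_1\,dt\Big|\le C|\sigma|\,\|R\|_1,
$$
with $C$ independent of $v$. Along a sequence as in (b), the left-hand side tends to $1$, whereas $\sigma\to0$ by dominated convergence. Hence $\|R^k\|_1\to\infty$. The final assertion follows because a weakly null sequence in $L^1$ is bounded and its integrals over $[0,1]$ tend to zero.
\end{proof}

\section{Examples} \label{examples}

Two further problems show that the exponents in parts (c) and (b) of Theorem \ref{thm:main} are the best possible. In both, $c$ can be taken constant.

\begin{example}\label{ex:infty}
Consider the following instance of (CTP):
$$
\begin{array}{ll}
\text{minimize} & \displaystyle\int_0^1x(t)\,dt\\
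\text{subject to} & t\,x(t)=0~\text{a.e.}~t\in[0,1].
\end{array}
$$
The only feasible point is $\bar x=0$. For all $x,u\in L^\infty$, the residual is $1+tu(t)$, and its $L^\infty$ norm is at least $1$. Thus part (c) does not extend to $q=\infty$, and the sets $E_k$ cannot be omitted.
\end{example}

\begin{example}\label{ex:one}
Let $\omega(\sigma)=\exp(-1/\sigma)$ for $\sigma>0$, and $\omega(\sigma)=0$ otherwise. With $(y_1,y_2)=\int_0^1x(s)\,ds$, consider
$$
\begin{array}{ll}
\text{minimize} & -\displaystyle\int_0^1x_2(t)\,dt\\
\text{subject to} & (x_1(t)^+)^2\,\omega\big(t-\omega(y_2)\big)\le0~\text{a.e.}~t\in[0,1],\\
&\omega(y_2)-y_1\le0 .
\end{array}
$$
Both (H3) and (H4) hold. Suppose that $x$ is feasible, $\|x\|_\infty<1$ and $y_2>0$. The first constraint gives $x_1(t)\le0$ for a.e.\ $t>\omega(y_2)$. Then $y_1<\omega(y_2)$, contrary to the second constraint. Hence $\bar x=0$ is a local optimal solution.

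Let $\|x^k\|_\infty\to0$ and $v^k\ge0$, and put $\sigma_k=\int_0^1x_2^k\,dt$ and $\lambda_k=\int_0^1v_2^k\,dt$. Since $\omega'\ge0$, the definition of the residual gives
$$
R_2^k(t)\le-1+\lambda_k\omega'(\sigma_k)\ \text{ on }[0,1],\qquad R_1^k(t)=-\lambda_k\ \text{ on }[0,\omega(\sigma_k)].
$$
Assume only that $\int_0^1R^k\,dt\to0$. Then $\lambda_k\omega'(\sigma_k)\ge1/2$ for large $k$, so that $\sigma_k>0$ and $\lambda_k\ge\sigma_k^2/(2\omega(\sigma_k))$. As $\sigma_k\to0$,
$$
\|R^k\|_q\ge\tfrac12\,\sigma_k^2\,\omega(\sigma_k)^{1/q-1}\to\infty\quad\forall\,q\in(1,\infty].
$$
Thus the $L^1$ norm in part (b) cannot be replaced by any stronger Lebesgue norm.
\end{example}

\section{Conclusion} \label{concl}

We have shown that every local optimal solution of (CTP) is a uniform limit of points that satisfy the KKT system asymptotically in norm, together with sign and complementarity conditions. The assumptions are those of \cite{DMO}, and the conclusion is strictly stronger.

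The available mode of convergence is governed by the memory. For bounded data, the residual can be driven to zero in every $L^q$ with $q<\infty$ when there is no memory, in $L^1$ under (H3) or (H4), and in the sense of primitives in general. Example \ref{ex:infty}, Example \ref{ex:one} and Theorem \ref{thm:volterra} show, respectively, that no stronger Lebesgue norm can be guaranteed. In particular, a stopping test based on the $L^1$ norm of the residual may be impossible to meet near an optimal solution of a Volterra problem, whereas a test based on the primitive can always be met.

The counterexample of Section \ref{volterra} depends on flat functions. We do not know whether part (b) of Theorem \ref{thm:main} holds for all Volterra problems with polynomial or real analytic data.

\end{document}
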